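# Computational efficiency of conformalized ridge regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformalized ridge regression is valid under the IID assumption, and its prediction intervals are close to the Bayesian ones when the Gaussian model is true. It appears, however, to be much more expensive. In the on-line mode with $p$ attributes, a Bayesian prediction takes time $O(p^2)$, whereas the known algorithms for the conformal prediction go through all $n$ past observations. In this paper we ask whether this cost is necessary. We give a deterministic algorithm that outputs exactly the conformal prediction sets on every data sequence. Under the standard Gaussian assumptions its expected amortized time per step is $O(p^2)$, with an asymptotic constant that depends only on the significance level. The time per step remains bounded for non-linear and heteroscedastic data with a bounded conditional density and finite fourth moments. Under the IID assumption alone, no such algorithm exists unless the Strong Exponential Time Hypothesis fails.

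## 1 Introduction

Conformalizing turns Bayesian ridge regression (BRR) into a predictor, conformalized ridge regression (CRR), that is valid whenever the observations are IID. Burnaev and Vovk [4] showed that this guarantee is statistically almost free: under the Gaussian model the two prediction intervals differ by $O(n^{-1/2})$. This paper asks whether it is also computationally free. In the on-line mode the cost of a step of BRR does not grow with $n$. The cost given for CRR in [4] is $O(n\ln n)$, and this is still the figure quoted (see, e.g., [7]). We have not found the possibility of a bounded cost raised in the literature.

The obstacle is that every new observation, and even every new test object, changes all the residuals that CRR has to rank. But an end-point of the prediction interval is a single order statistic, and both the ridge estimate and the relevant rank move like random walks. During $\ell^2$ steps only about $\ell p$ observations can compete for that rank. A list of them can be extracted in time $O(\ell p^2)$ from a similar list that is four times longer, and this has to be done once in about $\ell^2$ steps. Keeping such lists for $\ell=1,4,16,\ldots$ should therefore cost $\sum_\ell p^2/\ell=O(p^2)$ per step. We make this argument rigorous.

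Sections 2 and 3 describe BRR and CRR in the on-line mode. Section 4 states the main result, a non-asymptotic bound on the running time. It also gives two corollaries and a lower bound showing that the IID assumption alone is not enough. The algorithm is defined in Section 5 and analyzed in Section 6.

The existing exact algorithms descend from that of Nouretdinov, Melluish, and Vovk [12]. Replacing sorting by selection [3] reduces the typical cost of CRR to $O(pn)$. Linear time is also what incremental and decremental learning achieves for several other conformal predictors [6]. Other work avoids refitting by changing the prediction set [1, 11]. General range searching counts the points below a hyperplane in $\mathbb R^{p+1}$ in time about $n^{1-1/(p+1)}$ [9], which is still polynomial in $n$.

Several of our ingredients are borrowed. Replacing the observations far from a regression quantile by a summary is due to Portnoy and Koenker [13]. A window of ranks around the median of a random stream was used by Munro and Paterson [10]. Lists that are refreshed only after a sufficient displacement go back to Verlet [16], and are related to kinetic data structures [2]. The proof uses ideas of smoothed analysis [15] and backwards analysis [14], together with a jump inequality of Lépingle's type [8].

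## 2 Bayesian ridge regression in the on-line mode

The material of this section is standard (see, e.g., [17]). At step $n=1,2,\ldots$ the predictor is given an object $x_n\in\mathbb R^p$, outputs a prediction set, and is then given the label $y_n\in\mathbb R$. Time is the number of arithmetic operations, square roots, comparisons, and memory accesses.

Fix a ridge parameter $a>0$. Write $\|u\|_A:=(u'Au)^{1/2}$ and $r_i(u):=y_i-u\cdot x_i$, and set
$$
A_n:=aI+\sum_{i\le n}x_ix_i',\qquad M_n:=A_n^{-1},\qquad L_n:=\min_u\Bigl(\sum_{i\le n}r_i(u)^2+a\|u\|^2\Bigr).
$$
The minimum is attained at the ridge estimate $\hat w_n:=M_n\sum_{i\le n}x_iy_i$. Further, let
$$
\hat y_n:=\hat w_{n-1}\cdot x_n,\qquad g_n:=x_n'M_{n-1}x_n,\qquad h_n:=x_n'M_nx_n=\frac{g_n}{1+g_n},
$$
and $v_n:=(y_n-\hat y_n)/(1+g_n)=r_n(\hat w_n)$. Then
$$
M_n=M_{n-1}-\frac{M_{n-1}x_nx_n'M_{n-1}}{1+g_n},\quad
\hat w_n=\hat w_{n-1}+v_nM_{n-1}x_n,\quad
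L_n=L_{n-1}+(1+g_n)v_n^2. \tag{1}
$$
The influence of the $n$th observation is measured by a version of Cook's distance,
$$
\Delta_n:=\|\hat w_n-\hat w_{n-1}\|^2_{A_{n-1}}=g_nv_n^2=h_n(L_n-L_{n-1}). \tag{2}
$$

In the *Bayesian model*, $y_i=w\cdot x_i+\xi_i$, where $w\sim N(0,(\sigma^2/a)I)$ and $\xi_i\sim N(0,\sigma^2)$ are independent of each other and of the objects. Given the objects and the previous labels, $y_n\sim N(\hat y_n,(1+g_n)\sigma^2)$, and BRR outputs a central interval of this distribution. By (1), this takes time $O(p^2)$ per step.

## 3 Conformalized ridge regression in the on-line mode

Fix a significance level $\epsilon\in(0,1)$. As in [4, Section 5], we take the CRR prediction set to be the intersection of the sets output by upper and lower CRR at level $\epsilon/2$. Lower CRR is upper CRR with the signs of all labels reversed, so we only consider upper CRR.

Postulate a label $y$ for $x_n$ and put $v:=(y-\hat y_n)/(1+g_n)$. By (1), the ridge estimate from the completed sequence is
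$$
u(v):=\hat w_{n-1}+vM_{n-1}x_n,
$$
and the residual of $(x_n,y)$ is $v$. *Upper CRR* accepts $y$ if
$$
\frac{1+|\{i<n\mid r_i(u(v))\ge v\}|}{n}>\frac\epsilon2 .
$$
We agree that the $k$th smallest of $t$ numbers is $-\infty$ for $k<1$ and $+\infty$ for $k>t$. Let $k_n:=\lceil(1-\epsilon/2)n\rceil$, and let $Q_t(u)$ be the $k_{t+1}$th smallest of $r_1(u),\ldots,r_t(u)$. The condition of acceptance becomes
$$
v\le Q_{n-1}(u(v)). \tag{3}
$$
With $g_{i,n}:=x_i'M_{n-1}x_n$ we have
$$
r_i(u(v))-v=r_i(\hat w_{n-1})-(1+g_{i,n})v,\qquad \sum_{i<n}g_{i,n}^2\le g_n. \tag{4}
$$

Suppose $g_n\le1/4$ and $\epsilon n\ge2$. Then $|g_{i,n}|\le1/2$ for all $i<n$, and, as in [4], the prediction set is the ray $(-\infty,\hat y_n+(1+g_n)V]$. Here $V$ is the $k_n$th smallest of
$$
V_i:=\frac{r_i(\hat w_{n-1})}{1+g_{i,n}},\qquad i<n.
$$
By (4),
$$
\operatorname{sgn}(V_i-V)=\operatorname{sgn}\bigl(r_i(u(V))-V\bigr),\qquad\text{and hence}\qquad V=Q_{n-1}(u(V)). \tag{5}
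$$
Writing $q:=Q_{n-1}(\hat w_{n-1})$, we also have
$$
|V|\le2|q|,\qquad q^2\le\frac{4L_n}{\epsilon n}. \tag{6}
$$
The first inequality holds because $V_i$ lies between $0$ and $2r_i(\hat w_{n-1})$. The second holds because at least $\min(k_n,n-k_n)\ge\epsilon n/4$ residuals are at least $|q|$ in absolute value, and $L_{n-1}\le L_n$.

For large $g_n$ the prediction set need not be a ray. We will then use the following *direct method*, a small refinement of the usual algorithm (see Appendix A).

**Proposition 1.** *The prediction set at step $n$ can be computed, as an ordered list of intervals, in time $O(p^2+pn+\min(g_n,n)\ln n)$.*

## 4 Main result

Our algorithm has one tuning parameter, $\sigma>0$, which affects its running time but not its output. We consider an infinite sequence of observations and make the following assumptions, in which $K\ge1$ is a constant.

**(B1)** The observations are IID given some random element $\omega$ (which may be constant).

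**(B2)** Given $\omega$ and $x_i$, the label $y_i$ has a density bounded by $K/\sigma$.

**(B3)** For all $n$,
$$
\mathbb E L_n\le K\sigma^2n,\qquad \mathbb E\Delta_n\le K\sigma^2p/n,\qquad a^2\,\mathbb E\|\hat w_n\|^2_{M_n}\le K\sigma^2p.
$$

The last assumption says that the loss, the influence of one observation, and the shrinkage are of their usual orders. None of the assumptions requires a linear regression function.

**Theorem 2.** *The deterministic algorithm of Section 5 outputs exactly the CRR prediction set at every step, for every data sequence. Under (B1)–(B3), the time $T_N$ that it spends on the first $N$ steps satisfies, for all $N$,*
$$
\mathbb E T_N\le Cp^2N+C\sum_{n\le N}\mathbb E\bigl(\min(g_n,n)\bigr)\ln n, \tag{7}
$$
*where $C$ depends only on $\epsilon$ and $K$. If (B3) holds only from some $n$ on, (7) holds up to an additive term that does not depend on $N$.*

Since the output is unchanged, so are the validity and the statistical efficiency of CRR. The sum in (7) pays for sorting at the rare steps where the prediction set may have holes. The next two corollaries, proved in Appendix A, cover the Bayesian case and the misspecified case.

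**Corollary 3.** *In the Bayesian model with IID objects of any distribution, (7) holds with $C$ depending only on $\epsilon$. The sum in (7) never exceeds $2pN\ln N$, and it is $O(\ln^2N)$ if $\Sigma:=\mathbb E(x_1x_1')$ exists and is non-singular.*

**Corollary 4.** *Suppose that the observations are IID, (B2) holds, and $\Sigma$ exists and is non-singular. Suppose that $y_i=w\cdot x_i+\xi_i$ for a constant vector $w$, where*
$$
\mathbb E(x_1\xi_1)=0,\qquad \mathbb E\xi_1^2\le\sigma^2,\qquad \mathbb E(\xi_1^2\,x_1'\Sigma^{-1}x_1)\le\sigma^2p.
$$
*Then $\limsup_{N\to\infty}\mathbb ET_N/N\le Cp^2$, where $C$ depends only on $\epsilon$ and $K$.*

The assumptions (A1)–(A4) of [4] imply those of Corollary 4, conditionally on $w$, with $K=1$. In the setting of [4], therefore, conformalizing multiplies the long-run cost of the recursion (1) by at most a constant. This constant does not depend on $p$, $a$, $\sigma$, $w$, or the distribution of the objects.

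The moment conditions of Corollary 4 hold, for some $\sigma$ and with $w$ the best linear predictor, whenever the observations have finite fourth moments. Running the algorithm with $c\sigma$ in place of $\sigma$ only replaces $K$ in (B2)–(B3) by $K\max(c,c^{-2})$.

It is natural to ask whether the running time, like validity, can be guaranteed under the IID assumption alone. The answer is negative, under a standard complexity assumption.

**Theorem 5.** *Let $\epsilon$ be rational, $a=1$, and $\delta>0$. Assume the Strong Exponential Time Hypothesis for randomized algorithms. Then no algorithm computes the first $N$ CRR prediction intervals in an expected number $2^p\beta^{O(1)}N^{2-\delta}$ of bit operations for all $N,p,\beta$ and all IID observations whose coordinates have at most $\beta$ binary digits.*

The proof is given in Appendix B. The hard distributions depend on $N$. Their labels are packed very tightly around the quantile, which is what (B2) prevents.

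## 5 Details of the algorithm

Time $t$ means the moment when $t$ observations have been seen. We split the times into *epochs* $\{2m,\ldots,4m-1\}$, where $m$ runs over the powers of 2 that are at least $1/\epsilon$. Before the first epoch we use the direct method. Within an epoch put
$$
\|u\|_*:=\|u\|_{A_m},\qquad s_i:=\|x_i\|_{M_m},\qquad \rho:=\sigma\sqrt{p/m},
$$
so that $|r_i(u)-r_i(\tilde u)|\le s_i\|u-\tilde u\|_*$. Each weight $s_i$ is computed once per epoch, either at its start or when $x_i$ arrives.

### Cylinders

A *cylinder* is a set of the form
$$
Z=\{u\mid\|u-u_0\|_*\le R\}\times[z_*,z^*],
$$
where the end-points may be infinite. Put $r_i^\pm:=r_i(u_0)\pm Rs_i$. The interval $[r_i^-,r_i^+]$ contains $r_i(u)$ for every $u$ in the ball, and it shrinks when the ball is replaced by a sub-ball.

Observation $i$ is *below* $Z$ if $r_i^+<z_*$, *above* $Z$ if $r_i^->z^*$, and *active* for $Z$ otherwise. An observation below or above $Z$ is on the same side of every cylinder contained in $Z$. The *summary* of $Z$ at time $t$ consists of the list of the active $i\le t$ and the number of the $i\le t$ that are below $Z$.

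For a positive integer $\ell$, define the cylinder $Z_t(\ell)$ as follows:

- its centre is $\hat w_t$ and its radius is $\ell\rho$;
- $z_*$ is the $(k_{t+1}-\ell p)$th smallest of $r_1^-,\ldots,r_t^-$;
- $z^*$ is the $(k_{t+1}+\ell p)$th smallest of $r_1^+,\ldots,r_t^+$.

It contains $(u,Q_t(u))$ for every $u$ in its ball.

**Lemma 6.** *Suppose that $Z_t(\ell)\subseteq Z$ and that we have the summary of $Z$ at time $t$, with $S$ active observations. In time $O(p^2+pS)$ we can compute $Z_t(\ell)$, its summary, and $q=Q_t(\hat w_t)$. If $n=t+1$, $g_n\le1/4$, and $2|q|\sqrt{g_n}\le\ell\rho$, we can also compute $V$ within the same time.*

*Proof.* The end-points of $Z_t(\ell)$ and the number $q$ are order statistics, and they lie in the interval of $Z$. In each case the observations below $Z$ contribute numbers smaller than the order statistic, and those above $Z$ contribute larger numbers. So it suffices to lower the rank by the number of observations below $Z$ and apply linear-time selection [3] to the active ones. Classifying the active observations then gives the new summary.

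By (6) and $A_m\preceq A_t$,
$$
\|u(V)-\hat w_t\|_*\le|V|\sqrt{g_n}\le\ell\rho .
$$
Hence $(u(V),V)\in Z$ by the second part of (5). The first part of (5) shows that the same argument applies to $V$. ∎

A cylinder remains useful as long as the estimate does not move far and the number of errors stays close to its nominal value. Let $e_i:=1$ if upper CRR accepted the true label $y_i$, and $e_i:=0$ otherwise. By (3), $e_i=1$ if and only if $r_i(\hat w_i)\le Q_{i-1}(\hat w_i)$. Put
$$
D_t:=\sum_{i\le t}e_i-k_{t+1},\qquad
d(\tau,t):=\max\Bigl(\frac{\|\hat w_t-\hat w_\tau\|_*}{\rho},\frac{|D_t-D_\tau|}{p}\Bigr).
$$
The function $d$ satisfies the triangle inequality.

**Lemma 7.** *Let $\tau\le t$ and $Z:=Z_\tau(4\ell)$. Suppose that $d(\tau,i)\le2\ell$ for all $i\in[\tau,t]$, and that at most $\ell p$ of the observations $i\in(\tau,t]$ are active for $Z$. Then*
$$
Z_t(\ell)\subseteq Z\subseteq Z_t(7\ell).
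$$

*Proof.* The inclusions between the balls are clear. Let $r_i^\pm,z_*,z^*$ refer to $Z$. We prove two statements by induction on $t$.

(a) Every inactive $i\in(\tau,t]$ has $e_i=1$ if it is below $Z$, and $e_i=0$ if it is above $Z$.

(b) For some $\kappa^+,\kappa^-\in[\ell p,7\ell p]$, the end-point $z^*$ is the $(k_{t+1}+\kappa^+)$th smallest of $r_1^+,\ldots,r_t^+$, and $z_*$ is the $(k_{t+1}-\kappa^-)$th smallest of $r_1^-,\ldots,r_t^-$.

Both hold for $t=\tau$. Let $t>\tau$. Since $\hat w_t$ is in the ball of $Z$, statement (b) for $t-1$ gives $Q_{t-1}(\hat w_t)\in[z_*,z^*]$. This proves (a) for $t$.

Let $\nu$ be the number of $i\in(\tau,t]$ with $r_i^+\le z^*$. Then $z^*$ is the order statistic of $r_1^+,\ldots,r_t^+$ of rank
$$
k_{\tau+1}+4\ell p+\nu=k_{t+1}+4\ell p+(D_t-D_\tau)+\Bigl(\nu-\sum_{\tau<i\le t}e_i\Bigr).
$$
This is also true when $z^*$ is infinite. We have $|D_t-D_\tau|\le2\ell p$, and by (a) the last bracket is at most $\ell p$ in absolute value. The same argument applies to $z_*$, which proves (b).

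The inclusions between the intervals follow from (b) and the inclusions between the balls. ∎

### The hierarchy

Let $\ell_j:=4^j$, and let $J$ be the largest $j$ with $\ell_j\le\sqrt m$. *Level* $j\in\{0,\ldots,J\}$ stores:

- a time $\tau_j$, together with $\hat w_{\tau_j}$ and $D_{\tau_j}$;
- the cylinder $Z^j:=Z_{\tau_j}(4\ell_j)$ and its current summary;
- the number of its *newcomers*, which are the active observations that arrived after $\tau_j$.

The level is *full* if it has more than $\ell_jp$ newcomers. There is also a level $J+1$, whose cylinder is the whole space and whose list contains all observations.

To *rebuild* level $j$ at time $t$ is to set $\tau_j:=t$ and compute $Z_t(4\ell_j)=Z_t(\ell_{j+1})$ and its summary from level $j+1$, using Lemma 6. At the start of the epoch we rebuild levels $J,\ldots,0$ in this order. At each later time $t$ of the epoch we do the following.

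1. Going down from level $J+1$, insert observation $t$ into the lists for as long as it is active. Let $j_0$ be one more than the highest level that becomes full, or $0$ if none does.
2. Going up from $j_0$, find the first $j^*$ such that $j^*=J+1$ or $d(\tau_{j^*},t)\le\ell_{j^*}$.
3. Rebuild levels $j^*-1,\ldots,0$ in this order.

The prediction at step $n=t+1$ is made as follows.

4. If $g_n>1/4$, use the direct method. Otherwise compute $q$ from level $0$. Then compute $V$ from the first level $j$ such that $j=J+1$ or $\ell_j\rho\ge2|q|\sqrt{g_n}$.

The numbers $b_j$ of observations below $Z^j$ are stored as $b_0$ and the differences $b_j-b_{j+1}$. Item 1 changes at most two of these stored numbers, and $b_j$ can be recovered in time $O(j+1)$.

Let us check correctness by induction on $t$. The rules preserve the inequalities $d(\tau_j,\tau_{j-1})\le\ell_j$ for $1\le j\le J$. After item 2, therefore, every level $j$ with $j^*\le j\le J$ satisfies
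$$
d(\tau_j,t)\le\ell_{j^*}+\cdots+\ell_j\le2\ell_j,
$$
and it is not full. The same was true at all earlier times since $\tau_j$. Lemma 7 gives
$$
Z_t(\ell_j)\subseteq Z^j\subseteq Z_t(7\ell_j). \tag{8}
$$
These inclusions are trivial for a level that has just been rebuilt. So every use of Lemma 6 in items 3 and 4 is legitimate.

Moreover, $Z^j\subseteq Z^{j+1}$ when level $j$ is rebuilt, and level $j+1$ is never rebuilt without level $j$. The cylinders are thus always nested, which justifies stopping early in item 1. This proves the first statement of Theorem 2.

## 6 Proof of Theorem 2

It remains to bound the running time. We fix an epoch, and $C$ stands for constants that depend only on $\epsilon$ and $K$.

Let $\mathcal G_t$ be the $\sigma$-algebra generated by the multiset of the first $t$ observations and by all later observations. It decreases with $t$. Given $\mathcal G_t$, the $t$th observation is a uniformly chosen element of that multiset. In particular,
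$$
\mathbb E(h_t\mid\mathcal G_t)=\frac1t\sum_{i\le t}x_i'M_tx_i\le\frac pt. \tag{9}
$$

Let $H:=(x_i'M_tx_l)_{i,l\le t}$ be the hat matrix and $Y:=(y_1,\ldots,y_t)'$. Since $a>0$, the matrix $I-H$ is invertible. So the residual vector $(I-H)Y$ has a density given the objects, and ties can be ignored.

### Counting active observations

We first control the weights. Let $\Lambda:=\sum_{i\le4m}\min(s_i^2,1)$.

**Lemma 8.** $\mathbb E\Lambda^3\le Cp^3$.

*Proof.* The first $m$ terms sum to at most $p$. Let $c\le3$. On the event $s_{m+1}\le\cdots\le s_{m+c}$ we have $A_{m+l}\preceq(1+ls_{m+l}^2)A_m$ for $l\le c$, and so
$$
h_{m+l}\ge\frac{s_{m+l}^2}{1+ls_{m+l}^2}\ge\frac14\min(s_{m+l}^2,1).
$$
By symmetry, followed by (9) for $t=m+1,\ldots,m+c$ in turn,
$$
\mathbb E\prod_{l\le c}\min(s_{m+l}^2,1)\le c!\,4^c\,\mathbb E\prod_{l\le c}h_{m+l}\le c!\,(4p/m)^c .
$$
The same bound holds for any $c$ distinct indices greater than $m$. It remains to expand the cube of the sum over $i>m$, using the fact that its terms lie in $[0,1]$. ∎

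Let $S_t(\ell)$ be the number of $i\le t$ that are active for $Z_t(\ell)$. The difficulty in bounding it is that the cylinder depends on the observations being counted. This dependence turns out to be a contraction.

**Lemma 9.** $\mathbb ES_t(\ell)^3\le C(\ell p)^3$.

*Proof.* Let $k:=k_{t+1}$. Let $S^+$ be the number of $i\le t$ with $r_i^-\le z^*<r_i^+$, and let $S^-$ be the number with $r_i^-<z_*\le r_i^+$. Then
$$
S_t(\ell)=|\{i\mid r_i^+\le z^*\}|-|\{i\mid r_i^-<z_*\}|+S^++S^-\le2\ell p+1+S^++S^- .
$$
Condition on $\omega$ and on all objects. Call $i$ *light* if $s_i\le1/12$. At most $144\Lambda$ indices are not light.

Let $G$ be a set of $c\le3$ light indices. Fix the labels outside $G$ and regard everything as a function of $y_G\in\mathbb R^c$. Let $\psi(y_G)$ be the $(k+\ell p)$th smallest of the $r_l^+$ with $l\notin G$. If all $i\in G$ are counted in $S^+$, then $z^*=\psi(y_G)$ is finite and
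$$
|\Phi_i(y_G)|\le\ell\rho s_i\quad(i\in G),\qquad\text{where }\Phi_i(y_G):=y_i-(HY)_i-\psi(y_G). \tag{10}
$$

Since $M_t\preceq M_m$ and $H_{ll}\le1$, we have $|H_{li}|\le(H_{ll}H_{ii})^{1/2}\le s_i$. Each $(HY)_l$ is therefore $\frac14$-Lipschitz in $y_G$ for the maximum norm, and so is $\psi$. Thus $\Phi=(\Phi_i)_{i\in G}$ differs from the identity by a $\frac12$-Lipschitz map.

It follows that $\Phi$ has a $2$-Lipschitz inverse, which multiplies Lebesgue measure by at most $2^c$. By (B2), the probability of (10) is at most $\prod_{i\in G}(4K\ell\rho s_i/\sigma)$.

Summing over $G$ shows that the number of light indices counted in $S^+$ has $c$th factorial moment at most $\mu^c$, where
$$
\mu:=4K\ell\sqrt{p/m}\sum_{i\le t,\ i\text{ light}}s_i\le8K\ell\sqrt{p\Lambda}.
$$
Its third moment is therefore at most $(\mu+1)^3$. The same holds for $S^-$, with $\psi$ the $(k-\ell p-c)$th smallest of the $r_l^-$, $l\notin G$. Lemma 8 completes the proof. ∎

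### Counting long moves

Let $\mathcal N(\ell)$ be the largest number of disjoint intervals $(\tau,t]$, with $\tau$ and $t$ in the epoch, such that $d(\tau,t)>\ell$.

**Lemma 10.** $\mathbb E\mathcal N(\ell)\le Cm/\ell^2$ *for all $\ell\ge1$.*

*Proof.* Since $\mathcal N(\ell)\le2m$, we may assume $\ell\ge4$. Sums over $t$ below are over $2m<t<4m$. By (B3), $\sum_t\mathbb E\Delta_t\le Km\rho^2$.

By (1) and the identity $M_tx_t=(1-h_t)M_{t-1}x_t$,
$$
\hat w_t-\hat w_{t-1}=\delta_t+\bar\delta_t+c_t\gamma_t,
$$
where
$$
\bar\delta_t:=\frac atM_t\hat w_t,\qquad
\delta_t:=v_tM_tx_t-\bar\delta_t,\qquad
\gamma_t:=\frac{M_{t-1}x_t}{\sqrt{1+g_t}},\qquad
c_t:=h_tv_t\sqrt{1+g_t}.
$$
Let $\lambda:=\ell\rho/3$. For each of the three addends, call an interval *long* if the sum of that addend over it has $\|\cdot\|_*$-norm greater than $\lambda$. We show that the expected maximal number of disjoint long intervals is at most $Cm\rho^2/\lambda^2$.

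For the third addend, (1) gives $\gamma_t\gamma_t'=M_{t-1}-M_t$, so that $\sum_t\gamma_t\gamma_t'\preceq M_m$. Also $c_t^2=h_t\Delta_t$. For any interval $B$, therefore,
$$
\Bigl\|\sum_{t\in B}c_t\gamma_t\Bigr\|_*^2\le\sum_{t\in B}c_t^2\le\sum_{t\in B}\Delta_t .
$$
There are thus at most $\sum_t\Delta_t/\lambda^2$ disjoint long intervals.

For the second addend their number is at most $(\sum_t\|\bar\delta_t\|_*)^2/\lambda^2$. By (B3),
$$
\mathbb E\Bigl(\sum_t\|\bar\delta_t\|_*\Bigr)^2\le2m\sum_t\frac{a^2\,\mathbb E\|\hat w_t\|_{M_t}^2}{t^2}\le Km\rho^2 .
$$

The first addend is a reverse martingale difference. Indeed, $\delta_t$ is $\mathcal G_{t-1}$-measurable, and the normal equations $\sum_{i\le t}r_i(\hat w_t)x_i=a\hat w_t$ give $\mathbb E(\delta_t\mid\mathcal G_t)=0$. Since $A_t$ is $\mathcal G_t$-measurable,
$$
\mathbb E\|\delta_t\|_{A_t}^2\le\mathbb E(h_tv_t^2)\le\mathbb E\Delta_t .
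$$

Define vectors $U_t$ backwards from $U_{4m-1}:=0$. If $\|U_t+\delta_t\|_{A_t}\le\lambda/2$, set $U_{t-1}:=U_t+\delta_t$. Otherwise set $U_{t-1}:=0$ and call $t$ a *reset*. Then $U_t$ is $\mathcal G_t$-measurable and, since $A_{t-1}\preceq A_t$,
$$
\|U_{t-1}\|_{A_{t-1}}^2+\frac{\lambda^2}4\,1_{\{t\text{ is a reset}\}}\le\|U_t+\delta_t\|_{A_t}^2 .
$$
The cross term on the right has mean zero. Summing over $t$ shows that the expected number of resets is at most $4\lambda^{-2}\sum_t\mathbb E\Delta_t$. If $(\tau,t]$ contains no reset, the sum of the $\delta_i$ over it is $U_\tau-U_t$, whose $\|\cdot\|_*$-norm is at most $\lambda$. So every long interval contains a reset.

It remains to treat $D_t$. The equality $e_t=1$ means that $r_t(\hat w_t)$ has rank at most $k_t$ among the first $t$ residuals. Hence $\mathbb E(e_t\mid\mathcal G_t)=k_t/t$; this is just the validity of CRR. By the definition of $k_t$,
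$$
\Bigl|D_t-D_\tau-\sum_{\tau<i\le t}(e_i-k_i/i)\Bigr|\le2\le\ell/2 .
$$
So $|D_t-D_\tau|>\ell p$ forces the sum to exceed $\ell/2$ in absolute value. The reset argument, applied to the scalars $e_i-k_i/i\in[-1,1]$, bounds the expected number of such disjoint intervals by $Cm/\ell^2$. ∎

### Proof proper

We begin by counting rebuilds. Let $P_j$ be the number of times $t$ in the epoch such that observation $t$ is active for $Z_t(7\ell_j)$. This cylinder is invariant under permutations of the observations $m+1,\ldots,t$. By Lemma 9,
$$
\mathbb EP_j\le\sum_t\frac{\mathbb ES_t(7\ell_j)}{t-m}\le C\ell_jp .
$$
By (8), $P_j$ counts every insertion into level $j$ made at a time when that level is not rebuilt. Before becoming full, the level receives $\ell_jp$ such insertions. So the expected number of times it becomes full is at most $C$.

Level $j$ is rebuilt only in three cases: at the start of the epoch, when some level $i\ge j$ becomes full, and when $d(\tau_j,t)>\ell_j$. Since $m/\ell_j^2\ge16^{J-j}$, Lemma 10 bounds the expected number of its rebuilds by
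$$
1+C(J-j+1)+\mathbb E\mathcal N(\ell_j)\le Cm/\ell_j^2 . \tag{11}
$$

Next consider the predictions. Put $W_n:=2|q|\sqrt{g_n}/\rho$ if $g_n\le1/4$, and $W_n:=0$ otherwise. In the former case $g_n\le5h_n/4$. The loss $L_n$ is $\mathcal G_n$-measurable, so (6), (9), and (B3) give
$$
\mathbb EW_n^2\le\frac{20\,\mathbb E(L_nh_n)}{\epsilon n\rho^2}\le\frac{20\,p\,\mathbb EL_n}{\epsilon n^2\rho^2}\le C .
$$
By Markov's inequality, item 4 uses a given level $j\ge1$ with probability at most $C/\ell_j^2$.

Say that level $j$ is *scanned* at time $t$ if Lemma 6 is applied to it, either for a rebuild or for the next prediction. Call this event $E_{j,t}$. Together with (11), the last bound gives
$$
\sum_t\mathbb P(E_{j,t})\le Cm/\ell_j^2,\qquad j=0,\ldots,J+1,
$$
the case $j=0$ being trivial.

By (8), a scan of level $j\le J$ takes time $O(p^2+j+pS_t(7\ell_j))$. This includes the corresponding test in item 2. By Hölder's inequality and Lemma 9,
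$$
\sum_t\mathbb E\bigl(S_t(7\ell_j)1_{E_{j,t}}\bigr)
\le\Bigl(\sum_t\mathbb ES_t(7\ell_j)^3\Bigr)^{1/3}\Bigl(\sum_t\mathbb P(E_{j,t})\Bigr)^{2/3}
\le Cmp\,\ell_j^{-1/3}.
$$
The series $\sum_j\ell_j^{-1/3}$ converges, so all these scans take expected time at most $Cmp^2$.

Each of the remaining costs also has expectation at most $Cmp^2$, apart from the logarithmic term in Proposition 1.

- Level $J+1$ is scanned at most $C$ times on average, since $\ell_{J+1}^2>m$. Each scan takes time $O(p^2+pm)$.
- By (11) and the bound on $\mathbb EP_j$, the expected number of insertions is at most $C(m+p\sqrt m)$. Item 1 takes time $O(p)$ per insertion.
- The direct method is used at step $n$ with probability $\mathbb P(h_n>1/5)\le5p/n$, by (9). Its cost is given by Proposition 1.
- The updates (1) and the weights $s_i$ take time $O(p^2)$ per observation.

Summing over the epochs with $2m\le N$, and adding the $O(1/\epsilon)$ initial steps, we obtain (7). The argument used (B3) only for $n$ of the order of $m$, and the cost of any fixed number of epochs is bounded. This gives the last statement of the theorem. ∎

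## 7 Conclusion

When the Gaussian model is true, conformalizing ridge regression costs only a constant factor in computation. As with statistical efficiency, this requires more than the IID assumption, although much less than the Gaussian model.

Our bound is amortized, and an occasional step still takes time linear in $n$. It would be useful to spread this work evenly. We have also fixed the significance level, and we do not know the cost of computing the conformal p-values of the true labels on-line. Theorem 5 lets the distribution depend on $N$, so the worst growth rate of the running time for a single discrete distribution is open. Finally, the cylinders of Section 5 use little beyond a Lipschitz dependence of the residuals on the parameter, and they may be useful for conformalizing other regularized estimators.

## Appendix A: Routine computations

### The direct method

All the numbers $r_i(\hat w_{n-1})$ and $g_{i,n}$ can be found in time $O(p^2+pn)$. Call $i$ *exceptional* if $|g_{i,n}|\ge1$. By (4), the number $\kappa$ of exceptional indices is at most $\min(g_n,n)$.

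A value $v$ is accepted if and only if fewer than $k_n$ indices satisfy $r_i(\hat w_{n-1})<(1+g_{i,n})v$. For a non-exceptional index this inequality reads $V_i<v$. Let $V_{(\cdot)}$ be the order statistics of these $V_i$. Every $v\le V_{(k_n-\kappa)}$ is accepted, and every $v>V_{(k_n)}$ is rejected.

Between these two values the count changes only at $V_{(k_n-\kappa)},\ldots,V_{(k_n)}$ and at no more than $\kappa$ further points. Selecting, sorting, and sweeping these points takes time $O(n+\kappa\ln n)$. This proves Proposition 1.

### The sum in (7)

Since $\min(g_n,n)\le(n+1)h_n$, (9) gives $\mathbb E\min(g_n,n)\le2p$.

Now let the objects be IID with non-singular $\Sigma$, and let $F_n$ be the event $A_{n-1}\succeq n\Sigma/2$. Choose $R$ such that $\mathbb E(x_1x_1'1_{\{\|x_1\|\le R\}})\succeq3\Sigma/4$. Hoeffding's inequality, applied to the entries of the truncated matrices, shows that $\mathbb P(F_n^c)$ is exponentially small in $n$. This remains true if any one object is omitted from $A_{n-1}$.

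Since $\|M_{n-1}\|\le1/a$ always, we obtain
$$
\mathbb Eg_n\le\mathbb E\|M_{n-1}\|\,\mathbb E\|x_1\|^2=O(1/n).
$$
So the sum in (7) is $O(\ln^2N)$.

### Checking the assumptions for Corollary 3

Take $\omega:=w$ and $K:=1$. Then (B1) and (B2) are clear. Given the objects, $L_n-L_{n-1}$ has mean $\sigma^2$. Hence $\mathbb EL_n=\sigma^2n$ and, by (2) and (9), $\mathbb E\Delta_n\le\sigma^2p/n$. Since $\hat w_n$ is the posterior mean of $w$,
$$
a^2\,\mathbb E\|\hat w_n\|_{M_n}^2\le a\,\mathbb E\|\hat w_n\|^2\le a\,\mathbb E\|w\|^2=\sigma^2p .
$$

### Checking the assumptions for Corollary 4

We show that (B3) holds with the constant 5 from some $n$ on. Its first part follows from $L_n\le a\|w\|^2+\sum_{i\le n}\xi_i^2$.

The same inequality shows that $\mathbb E(L_n1_{F_n^c})$ is exponentially small: to bound $\mathbb E(\xi_i^21_{F_n^c})$, omit $x_i$ from $A_{n-1}$ and use independence. Both $\Delta_n$ and $a^2\|\hat w_n\|_{M_n}^2$ are at most $L_n$, so it suffices to work on $F_n$.

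On $F_n$, for $t\in\{n-1,n\}$,
$$
\|\hat w_t-w\|_{A_t}^2\le B_t:=\frac2n\Bigl\|\sum_{i\le t}x_i\xi_i-aw\Bigr\|_{\Sigma^{-1}}^2,\qquad \mathbb EB_t=O(1).
$$
Put $\chi_n:=x_n'\Sigma^{-1}x_n$. On $F_n$ we have $h_n\le\min(1,2\chi_n/n)$, and so
$$
\Delta_n\le2h_n\xi_n^2+2h_n^2B_{n-1}\le\frac{4\chi_n\xi_n^2}{n}+2\min(1,2\chi_n/n)^2B_{n-1}.
$$
The first term has mean at most $4\sigma^2p/n$. The second has mean $o(1/n)$, by independence and dominated convergence. Finally, on $F_n$,
$$
a\|\hat w_n\|_{M_n}\le a\|w\|_{M_n}+a\|M_n\|B_n^{1/2},
$$
and this tends to zero in mean square because $\|M_n\|=O(1/n)$ there.

## Appendix B: Proof of Theorem 5

We use the following theorem of Chen [5]. Consider the problem of finding $\max\{u\cdot z\mid u\in\mathcal U,\ z\in\mathcal Z\}$ for two sets of $m$ vectors in $\mathbb Z^p$ with $O(\log m)$-bit entries. Under the Strong Exponential Time Hypothesis, it requires time $m^{2-o(1)}$ for some $p=2^{O(\log^*m)}$. Here $\log^*$ is the iterated logarithm, so that $2^p=m^{o(1)}$.

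Let $R\ge1$ bound the norms of the vectors. By binary search, it suffices to decide whether the maximum is at least a given integer $\theta$ with $|\theta|\le R^2$.

Put $N:=2\lceil m\ln^2m\rceil$, and let $\eta$ be the largest power of 2 not exceeding $(100NR^4)^{-1}$. Generate $N$ IID observations of three kinds:

- with probability $1-\epsilon$, a *query* $(\eta z,0)$, with $z$ uniform in $\mathcal Z$;
- with probability $\epsilon/4$, a *record* $(\eta^2u,1)$, with $u$ uniform in $\mathcal U$;
- with probability $3\epsilon/4$, a *marker* $(0,\,1-\eta^3(\theta-\zeta))$, with $\zeta$ uniform on $N^3$ distinct numbers in $[1/3,2/3]$ that have $O(\log N)$ binary digits.

All coordinates have $O(\log m)$ digits. With probability $1-o(1)$, the following statements hold together:

- the labels of the markers are distinct;
- every $u$ occurs in a record in the first half of the sequence, and every $z$ occurs in a query in the second half;
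- for every $n\in(N/2,N]$, the first $n-1$ observations include fewer than $\lfloor\epsilon n/2\rfloor$ records and at least $\lfloor\epsilon n/2\rfloor$ markers.

Consider a step $n>N/2$ at which the observation is a query $(\eta z,0)$. We have
$$
\|M_{n-1}\|\le1,\qquad\|M_{n-1}-I\|\le N\eta^2R^2,\qquad\|\hat w_{n-1}\|\le N\eta^2R,\qquad g_n\le1/4 .
$$
For a marker, $V_i=y_i>1/2$. For an earlier query, $|V_i|\le2N\eta^3R^2<1/2$. For a record,
$$
|r_i(\hat w_{n-1})-1|\le N\eta^4R^2,\qquad|g_{i,n}|\le\eta^3R^2,\qquad|g_{i,n}-\eta^3u\cdot z|\le N\eta^5R^4,
$$
and therefore
$$
|V_i-(1-\eta^3u\cdot z)|\le5N\eta^4R^4\le\eta^3/20 .
$$
In the ordering of the $V_i$, a record is thus below all markers if $u\cdot z\ge\theta$, and above all markers if $u\cdot z\le\theta-1$.

The right end-point of the CRR interval is $\hat y_n+(1+g_n)V$, where $V$ is the $\lfloor\epsilon n/2\rfloor$th largest of the $V_i$. We can recover $V$ from it by exact rational arithmetic in time polynomial in $p$ and $\log m$.

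By the counts above, $V$ is the label of a marker. Suppose it is the $j$th largest marker label so far; a balanced search tree finds $j$ with $O(\log N)$ comparisons. Then exactly $\lfloor\epsilon n/2\rfloor-j$ of the records so far have $u\cdot z<\theta$. Comparing this with the total number of records tells us whether $u\cdot z\ge\theta$ for some $u\in\mathcal U$. Every $z\in\mathcal Z$ is tested in this way.

Suppose that the algorithm of Theorem 5 existed; we may assume $\delta<1$. Stop it after ten times its expected time bound. We would then decide the question in time $m^{2-\delta+o(1)}$, with probability at least $9/10-o(1)$. Taking the majority of $O(\log m)$ repetitions at each stage of the binary search would contradict Chen's theorem. ∎
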